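# The Optimal Tolerance of Decentralized Clock Synchronization under Asynchronous Broadcasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines, up to a constant factor, how closely a multi-agent system can synchronize its software clocks. The agents have no reference time and broadcast to their neighbors at instants set by autonomous timers, at most $T$ apart. Each hardware frequency is unknown and changes by at most $\sigma(h)$ within time $h$, where $\sigma$ is nondecreasing and $\sigma(h)/h$ is nonincreasing. Under instantaneous delivery, on every connected undirected graph of diameter $D\ge7$, the best worst-case tolerance between agents at most $d$ hops apart has order
$$T\min\Big\{d,\ \sum_{i=1}^D\min\{1,d/i\}\,\sigma(iT)\Big\}.$$
The constants depend only on a known bound on the ratios between frequencies and between broadcast gaps. The lower bound covers all deterministic protocols with a positive long-run clock rate, normalized to at least $1/2$, even if their clocks jump or halt. When the sum for $d=1$ is below a small constant, one leaderless protocol attains this order for all $d$ at once without knowing $\sigma$. It uses knowledge of $T$ and $D$, settles in time $O(DT)$, and sends $O(\log D)$ numbers per broadcast. An upper bound under small, unknown, time-varying delays is also provided.

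## I. Introduction

### A. Motivation

A network without access to a global time standard must build its own time from imperfect oscillators and occasional messages. Its designer chooses the oscillators and the broadcast rate, and needs to know which tolerance these choices permit. The analysis of one controller cannot settle this, since another controller might do far better. Moreover, oscillator perturbations depend on the environment and are seldom known beforehand. One would therefore like to know the best tolerance over all protocols, and to reach it without being told the size of the perturbations.

### B. Literature Review

HyNTP [2] and ChronoSync [1] synchronize clocks by consensus under intermittent communication. In [1], Zegers and Phillips consider unknown drifts, bounded perturbations, and broadcasts triggered by independent timers. Their controller uses no perturbation bound, and its residual error vanishes with the perturbations. Their guarantee rests on a matrix inequality and does not identify the best tolerance. Their estimators are also integrated in true time, which the agents in this paper cannot do. Fundamental limits for consensus have mostly been studied for linear feedback under stochastic noise, e.g., [3].

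The worst-case error between neighbors is the subject of gradient clock synchronization. Fan and Lynch [4] proved that it grows at least as $\log D/\log\log D$ under delay uncertainty. Lenzen, Locher, and Wattenhofer [5] obtained the tight order $\log D$. These lower bounds restrict the instantaneous rates of the software clocks. If clocks may halt, a synchronizer [6] keeps neighbors within one communication round. Meier and Thiele [7] transferred the argument of [4] to negligible delay uncertainty and infrequent communication, which is essentially the setting of [1]. In that setting, the algorithms of [5] and [8] give an upper bound of order $\delta T\log D$ when a small bound $\delta$ on the total frequency error is known.

The closest result is due to Lenzen [9]. He bounds the neighbor error by the measurement error plus $\log D$ times the *change* of the errors over one long window. His algorithm is self-stabilizing, but it must be given a bound on that change, which sets its switching thresholds.

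### C. Contribution

For the model of Section III, we prove two results.

1. **The optimal tolerance (Theorem 2).** The law in the abstract holds without delays on every graph with $D\ge7$. Between neighbors, it reads $T\min\{1,\sum_{i\le D}\sigma(iT)/i\}$. Thus, each octave of time scales between $T$ and $DT$ costs $T$ times the frequency variation at that scale. For the bounded perturbations of [1], the answer is $T\min\{1,\delta\log D\}$. The lower bound needs neither delay uncertainty nor a bound on instantaneous software rates.

2. **A protocol that needs no perturbation bound (Theorem 1).** Under a smallness condition, one protocol attains the law for every $\sigma$ and every distance. With delays, it replaces the single-window product in [9] by a sum over scales, and uses no bound on the delays or their variation. If the perturbations and delays cease, it synchronizes exactly in finite time.

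To our knowledge, both results are new. Several ingredients are borrowed. Following the fastest clock goes back to Lamport [10], and affine conversion between clocks from timestamped broadcasts appears in [11]. Averaging over radii is a deterministic form of the random-radius device used in graph decompositions [12]. Concentrating skew on ever shorter paths is the strategy of [4] and [5]. Here, all scales of that strategy are hidden from the agents at once, which removes the need for rate bounds.

## II. Preliminaries

### A. Notation

Let $[n]:=\{1,\dots,n\}$. The constants $T>0$ and $\rho\ge2$ are fixed throughout. The symbol $O(y)$ denotes a quantity of magnitude at most $Cy$, where $C$ depends only on $\rho$. We write $x\asymp y$ if $x=O(y)$ and $y=O(x)$.

A *modulus* is a nondecreasing function $\omega:(0,\infty)\to[0,\infty)$ such that $\omega(h)/h$ is nonincreasing. Hence, $\omega(\lambda h)\le\lambda\omega(h)$ for $\lambda\ge1$. Constant moduli are allowed. A function $g$ *has modulus* $\omega$ if $|g(t)-g(t')|\le\omega(|t-t'|)$ for all $t\ne t'$.

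### B. Graphs

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite, static, connected, undirected graph with neighbor sets $\mathcal N_p$, hop distance $\operatorname{dist}$, and diameter $D\ge1$. For a modulus $\omega$ and $d\in[D]$, define
$$\Phi_\omega(d):=\sum_{i=1}^D\min\{1,d/i\}\,\omega(iT).$$

**Lemma 1.** Let $B\ge2$ be an integer, and let $K\ge0$ be the least integer with $B^K\ge D$. Then
$$\sum_{k=0}^K\min\{d,B^k\}\,\omega(B^kT)\le(1+4B^2)\,\Phi_\omega(d).\qquad\triangle$$

*Proof.* The term $k=0$ equals the term $i=1$ of $\Phi_\omega(d)$. For $k\in[K]$, the intervals $(B^{k-1}/2,B^{k-1}]$ are disjoint and lie in $(0,D]$. The $k$th contains at least $B^{k-1}/2$ integers $i$. Each of these contributes at least $B^{-k}\min\{d,B^k\}\,\omega(B^kT)/(2B)$ to $\Phi_\omega(d)$. ∎

## III. Problem Formulation

Each agent $p\in\mathcal V$ runs from time $0$ and has a hardware clock
$$\theta_p(t)=\theta_p(0)+\int_0^tf_p(t')\,dt',$$
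where $\theta_p(0)$ is arbitrary. Fix moduli $\sigma,\zeta$ and a number $\Delta\in[0,T]$. An execution is *admissible* if the following hold.

1. Each frequency $f_p$ is measurable, takes values in $[1,\rho]$, and has modulus $\sigma$.
2. Each agent first broadcasts in $[0,T]$, and the gaps between its broadcasts lie in $[T/\rho,T]$.
3. A broadcast of $q$ at time $t$ reaches each $p\in\mathcal N_q$ at time $t+\ell_{pq}(t)$. Each $\ell_{pq}$ takes values in $[0,\Delta]$ and has modulus $\zeta$.

After a choice of units, the clock model $\dot\theta_p\in a_p+[-\delta,\delta]$ of [1], with unknown $a_p$, is the case $\sigma\equiv2\delta$. As in [1], the timers are autonomous: a protocol chooses the content of a broadcast but not its instant. Simultaneous events are processed in a fixed order of the senders.

The *view* of an agent consists of its initial and current hardware readings and its past broadcasts and receptions, each with its sender, content, and local hardware timestamp. A *protocol* is a deterministic rule by which each agent computes its messages and a locally bounded software time $\vartheta_p(t)$ from its view.

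**Definition 1.** A protocol achieves *$(\nu,d)$-approximate synchronization* if, in every admissible execution,

- $\liminf_{t\to\infty}\vartheta_p(t)/t\ge1/2$ for all $p$, and
- after some time, $|\vartheta_p(t)-\vartheta_q(t)|\le\nu$ whenever $\operatorname{dist}(p,q)\le d$.

For $\Delta=0$, let $\nu^\star(d)$ be the infimum of such $\nu$ over all protocols, including those designed for the given $\mathcal G$, $\sigma$, and $d$. △

The first requirement only fixes the unit of software time. The objective is to determine $\nu^\star(d)$ and to attain its order without knowledge of $\sigma$.

## IV. Protocol Development

The agents decide in advance at which hardware readings their software clocks will show a value $x$. They first do so long beforehand, across the whole network. As the instant approaches, they revise the decision over ever smaller neighborhoods using more recent measurements.

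Each agent knows $T$, $\rho$, $D$, and its neighbors. In this section and the next, $D$ may be replaced throughout by any known upper bound on the diameter. Set
$$A:=\lceil20\rho\rceil,\qquad B:=A^3,\qquad R_k:=B^k,\qquad h_k:=R_kT.$$
Let $K\ge0$ be the least integer with $R_K\ge D$, and let $H:=h_{K+1}$. The protocol has a *resolution* $d_0\in[D]$, by default $d_0=1$. Let $k_0\ge0$ be the least integer with $R_{k_0}\ge d_0$.

An *entry* assigns to each agent $p$ a hardware reading $c_p$ and offsets $r_{pq}$, $q\in\mathcal N_p$. The reading designates an instant, and $r_{pq}$ records how much later the instant of $q$ appears to $p$. Affine combinations of entries are taken componentwise, so they can be computed locally.

An *agreement of level $k$* transforms one entry into another. With $R=R_k$ and $h=h_k$, it has three steps.

**Step 1 (markers).** For $i=1,2$, agent $p$ is triggered for marker $i$ when $\theta_p$ reaches the alarm value $c_p-A^{3-i}h$ or when it receives marker $i$, whichever happens first. It attaches marker $i$ to its second broadcast strictly after the trigger.

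Let $\Psi_{pp}$ be the affine map sending $0$ and $1$ to the readings of $\theta_p$ at which $p$ sends markers 1 and 2. For $q\in\mathcal N_p$, let $\Psi_{pq}$ be the affine map sending $0$ and $1$ to the readings of $\theta_p$ at which the markers of $q$ arrive.

**Step 2 (minima).** Starting from $M_p^0:=c_p$, agent $p$ computes, for $0\le j\le2R-2$,
$$M_p^{j+1}:=\min\Big\{M_p^j,\ \min_{q\in\mathcal N_p}\big(\Psi_{pq}\Psi_{qq}^{-1}(M_q^j)-r_{pq}\big)\Big\}.\tag{1}$$

**Step 3 (average).** The output entry is
$$c_p^+:=\frac1R\sum_{j=R}^{2R-1}M_p^j,\qquad r_{pq}^+:=\Psi_{pq}\Psi_{qq}^{-1}(c_q^+)-c_p^+.\tag{2}$$

For Steps 2 and 3, agent $q$ sends the images under $\Psi_{qq}^{-1}$ of $M_q^0,\dots,M_q^{2R-2},c_q^+$. It sends them in order, one per broadcast, as soon as they are available. Different agreements run concurrently, and each item is labeled with its agreement and index.

The protocol combines agreements as follows.

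- *Beats.* Let $\beta_p(0):=\theta_p(0)$. For $m\ge1$, beat $m$ is the output of a level-$K$ agreement with input $c_p=\beta_p(m-1)+H$ and $r_{pq}=0$. Its readings are $\beta_p(m)$.
- *Top level.* For $m\ge2$, the level-$(K+1)$ entry at software time $x=(m+A)H$ is $(A+1)$ times beat $m$ minus $A$ times beat $m-1$. Let $x_0:=(A+2)H$.
- *Refinement.* For $k=K,\dots,k_0$ and each multiple $x\ge x_0$ of $h_k$, the agents linearly interpolate the level-$(k+1)$ entries at $x$ and apply a level-$k$ agreement. The output is the level-$k$ entry at $x$.
- *Software clock.* Let $c_p(\cdot)$ be the piecewise linear interpolant of the level-$k_0$ readings. Set $\vartheta_p(t):=x_0$ until $\theta_p$ reaches $c_p(x_0)$, and $\vartheta_p(t):=c_p^{-1}(\theta_p(t))$ thereafter.

No step refers to $\sigma$, $\zeta$, $\Delta$, or true time. The analysis will show that, under the hypothesis of Theorem 1, every inverse exists and every quantity is available when needed.

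## V. Convergence Analysis

Let $s_k:=T\sigma(h_k)+\zeta(h_k)$, so that $s_k\le s_{k+1}\le Bs_k$. Given an entry and a vector $z=(z_p)$ of true times, define
$$e_p:=c_p-\theta_p(z_p),\qquad e_{pq}:=r_{pq}-f_p(z_p)\big(z_q-z_p+\ell_{pq}(z_p)\big).\tag{3}$$
The entry has *accuracy $\epsilon$ at level $k$ for the times $z$* if $|e_p|\le R_k\epsilon$ for all agents and $|e_{pq}|\le\epsilon$ on all edges. The times $z$ are used only in the analysis.

**Lemma 2.** There is a $C_1\ge1$, depending only on $\rho$, with the following property. Suppose two entries have accuracy $\epsilon\ge s_k$ at level $k$ for times $z$ and $z'$. Suppose $0\le z'_p-z_p\le2h_k$ for all $p$, and that $z$ and $z'$ each vary by at most $T$ across every edge. For $0\le\lambda\le A+1$, the combination of the entries with weights $1-\lambda$ and $\lambda$ has accuracy $C_1\epsilon$ at level $k$ for the times $(1-\lambda)z+\lambda z'$. △

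*Proof.* The three times associated with $p$ lie in an interval of length $O(h_k)$. There, $\theta_p$ is within $O(R_ks_k)$ of an affine function, while $f_p$ and $\ell_{pq}$ are within $O(\sigma(h_k))$ and $O(\zeta(h_k))$ of constants. The factor multiplying $f_p$ in (3) is $O(T)$. Substituting these approximations therefore changes $e_p$ by $O(R_ks_k)$ and $e_{pq}$ by $O(s_k)$. After the substitution, both errors are jointly affine in the entry and the times. ∎

The next lemma is the main step. The accuracy of the output does not depend on the accuracy of the input, so errors add across levels instead of multiplying.

**Lemma 3.** There are $C_0\ge1$ and $\kappa_0\in(0,1]$, depending only on $\rho$, with the following property. Consider an agreement of level $k$. Write $R,h,s$ for $R_k,h_k,s_k$, let $y_p:=\theta_p^{-1}(c_p)$, and let $s\le\epsilon\le\kappa_0T$. Suppose there are times $(t_p)$ such that

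1. $|t_p-t_q|\le T/\rho$ on every edge;
2. $-R\epsilon\le y_p-t_p\le2Bh$ for all $p$, and every $p$ is within distance $R$ of some $q$ with $y_q-t_q\le R\epsilon$;
3. the input satisfies $|e_{pq}|\le\epsilon$ on every edge for the times $(t_p)$;
4. each $p$ knows its input by time $t_p-2A^2h$.

Then each $p$ carries out the agreement within $[t_p-2A^2h,\ t_p-7h]$. The output has accuracy $C_0s$ at level $k$ for times $z$ satisfying
$$|z_p-t_p|\le C_0R\epsilon,\qquad|(z_p-t_p)-(z_q-t_q)|\le C_0\epsilon\quad\text{for }(p,q)\in\mathcal E.\tag{4}$$
△

*Proof. Timing.* Let $u_p$ and $v_p$ be the times at which $p$ sends markers 1 and 2. A marker is sent between $T/\rho$ and $2T$ after its trigger, and it travels for at most $T$. Hence,
$$|u_p-u_q|\le3T,\qquad|v_p-v_q|\le3T\qquad\text{on every edge.}\tag{5}$$

The first alarm of $q$ occurs at a time $U_q\in[y_q-A^2h,\ y_q-A^2h/\rho]$, when its input is already known. Tracing triggers back to an alarm gives $u_p\ge U_q+\operatorname{dist}(p,q)T/\rho$ for some $q$. For the agent $q$ provided by Item 2, (5) gives $u_p\le U_q+2T+3RT$. Use Items 1 and 2 and $R\epsilon\le h$, and argue likewise for marker 2. This yields
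$$-(A^2+1)h\le u_p-t_p\le(7-A^2/\rho)h,\qquad-(A+1)h\le v_p-t_p\le(7-A/\rho)h.$$
In particular, $v_p-u_p\ge h$ and $v_p\le t_p-13h$.

Let $\pi_p^j$, $0\le j<2R$, be the times at which $p$ sends its $2R$ numbers. Then $\pi_p^0\le v_p+T$ and
$$\pi_p^{j+1}\le\max_{q\in\mathcal N_p\cup\{p\}}\pi_q^j+2T.$$
By induction and Item 1, $\pi_p^j\le t_p-13h+(3j+1)T$. Agent $p$ therefore has its output by time $t_p-13h+6RT=t_p-7h$.

*Conversion error.* Let $L_p$ be the affine function that agrees with $\theta_p$ at $u_p$ and $v_p$, and let $\alpha_p\in[1,\rho]$ be its slope. For times $t=t_p+O(h)$, we have $f_p(t)=\alpha_p+O(\sigma(h))$. Thus,
$$L_p^{-1}\theta_p(t)=t+O\big(\sigma(h)\min\{|t-u_p|,|t-v_p|\}\big).\tag{6}$$

Consider the affine map $\Gamma_{pq}:=L_p^{-1}\Psi_{pq}\Psi_{qq}^{-1}L_q$. For $t\in\{u_q,v_q\}$, its value is $L_p^{-1}\theta_p(t+\ell_{pq}(t))$. By (5), (6), and the modulus of $\ell_{pq}$,
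$$\Gamma_{pq}(t)=t+\ell_{pq}(t_p)+O(s)\tag{7}$$
at these two points. They are at least $h$ apart and within $O(h)$ of $t_q$. Since $\Gamma_{pq}$ is affine, (7) holds whenever $|t-t_q|\le3Bh$. In addition, Item 3 gives
$$r_{pq}/\alpha_p=t_q-t_p+\ell_{pq}(t_p)+O(\epsilon).\tag{8}$$

*The iteration.* Let $\mu_p^j:=L_p^{-1}(M_p^j)-t_p$. In these coordinates, the term of neighbor $q$ in (1) is $\Gamma_{pq}(t_q+\mu_q^j)-r_{pq}/\alpha_p-t_p$. By (6)–(8), there is a $C'\ge1$, depending only on $\rho$, such that:

- $-C'R\epsilon\le\mu_p^0\le2Bh+C'R\epsilon$ for all $p$;
- every $p$ is within distance $R$ of some $q$ with $\mu_q^0\le C'R\epsilon$;
- as long as $|\mu_q^j|\le3Bh$ for all $q$,
$$\mu_p^{j+1}=\min\Big\{\mu_p^j,\ \min_{q\in\mathcal N_p}(\mu_q^j+\eta_{pq}^j)\Big\},\qquad|\eta_{pq}^j|\le C'\epsilon.\tag{9}$$

Take $\kappa_0:=1/(3C')$. Induction gives $-C'(R+j)\epsilon\le\mu_p^j\le\mu_p^0$ for $j<2R$, so (9) applies throughout. Following a path of at most $R$ edges in (9) gives $\mu_p^j\le2C'R\epsilon$ for $j\ge R$. Consequently,
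$$|\mu_p^j|\le3C'R\epsilon\qquad\text{for }R\le j<2R.$$

Define $z_p:=L_p^{-1}(c_p^+)$. By (2), $z_p-t_p$ is the mean of these $\mu_p^j$, which proves the first bound in (4). On an edge, (9) gives $\mu_p^{j+1}\le\mu_q^j+C'\epsilon$. Shifting the index by one,
$$\sum_{j=R}^{2R-1}(\mu_p^j-\mu_q^j)\le\mu_p^R-\mu_q^{2R-1}+(R-1)C'\epsilon\le7C'R\epsilon.$$
Dividing by $R$ and exchanging $p$ and $q$ proves the second bound.

*Accuracy.* Since $z_p=t_p+O(h)$, (6) gives $c_p^+-\theta_p(z_p)=O(h\sigma(h))=O(Rs)$. By (2) and (7),
$$r_{pq}^+=\alpha_p\big(\Gamma_{pq}(z_q)-z_p\big)=\alpha_p\big(z_q-z_p+\ell_{pq}(t_p)\big)+O(s).$$
Since $z_q-z_p=O(T)$, replacing $\alpha_p$ by $f_p(z_p)$ and $\ell_{pq}(t_p)$ by $\ell_{pq}(z_p)$ costs $O(s)$. ∎

To state the performance guarantee, let
$$\Lambda(d):=d\Delta+T\Phi_\sigma(d)+\Phi_\zeta(d),\qquad\bar f(t):=\max_{p\in\mathcal V}f_p(t).$$
The function $\bar f$ also has modulus $\sigma$.

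**Theorem 1.** There are $\kappa\in(0,1]$ and $C\ge1$, depending only on $\rho$, with the following property. Suppose $\Lambda(d_0)\le\kappa d_0T$. In every admissible execution, the protocol of Section IV is well defined. For all $t\ge CDT$ and $d_0\le d\le D$,
$$|\vartheta_p(t)-\vartheta_q(t)|\le C\Lambda(d)\qquad\text{whenever }\operatorname{dist}(p,q)\le d.\tag{10}$$
The software clocks are Lipschitz continuous, and for almost all such $t$,
$$|\dot\vartheta_p(t)-\bar f(t)|\le\frac{C\Lambda(d_0)}{d_0T}\le\frac12.\tag{11}$$
Each broadcast carries $O(1+\log D)$ labeled numbers and markers. △

*Proof.* Let $\epsilon_*:=\rho\Delta+s_K$ and $S:=\epsilon_*+\sum_{k=k_0}^Ks_k$. Lemma 1 gives $S=O(\Lambda(d_0)/d_0)$. By the choice of $\kappa$, we may thus assume that $S/T$ is smaller than any given constant depending only on $\rho$.

*Beats.* We construct times $\tau_m$, with $\tau_0=0$, such that each $\beta_p(m)$ is known by time $\tau_m$ and
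$$|\theta_p^{-1}(\beta_p(m))-\tau_m|\le2C_0R_K\epsilon_*\le h_K.\tag{12}$$
Given this for $m-1$, the input times of beat $m$ satisfy
$$\tau_{m-1}-h_K+H/\rho\le y_p\le\tau_{m-1}+h_K+H.$$
Set $\tau_m:=\min_py_p$, and apply Lemma 3 with $t_p\equiv\tau_m$ and $\epsilon=\epsilon_*$. Item 1 is trivial, Item 2 holds since $R_K\ge D$, and Item 3 holds since $|e_{pq}|\le\rho\Delta$. Item 4 follows from $H/\rho\ge20A^2h_K$.

This proves (12) for $m$. It also shows that beat $m$ has accuracy $C_0s_K$ at level $K$, for times that equal $\tau_m+O(R_K\epsilon_*)$ and vary by at most $C_0\epsilon_*$ across each edge. Moreover, $y_p=\tau_{m-1}+H/f_p(\tau_m)+O(R_K\epsilon_*)$. Taking the minimum over $p$,
$$\tau_m-\tau_{m-1}=H/\bar f(\tau_m)+O(R_K\epsilon_*).\tag{13}$$

*The levels.* For $k=K+1,\dots,k_0$, we construct functions $z_p^k$ on $[x_0,\infty)$, linear between multiples of $h_k$, with two properties.

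(a) The level-$k$ entry at $x$ has accuracy $C_0C_1s_k$ at level $k$ for the times $z^k(x)$, and $p$ knows its part by time $z_p^k(x)-7h_k$.

(b) The slope of $z_p^k$ lies in $[1/(2\rho),2]$, and $|z_p^k-z_q^k|\le T/\rho$ on every edge.

For $k=K+1$, combine the times of the beats with the weights that define the entries. Lemma 2, at level $K+1$, gives the accuracy in (a). By (13),
$$z_p^{K+1}((m+A)H)=\tau_m+AH/\bar f(\tau_m)+O(R_K\epsilon_*)\ge\tau_m+7H,$$
which gives the availability in (a). Subtracting this formula at consecutive $m$, and using (13) and the modulus of $\bar f$, gives the slope. Together with the edge bound for the beats, we obtain
$$\frac{dz_p^{K+1}}{dx}=\frac1{\bar f(z_p^{K+1}(x))}+O(\epsilon_*/T),\qquad z_p^{K+1}-z_q^{K+1}=O(\epsilon_*)\ \text{ on edges.}\tag{14}$$
This implies (b).

Now suppose the levels above $k$ have been treated. Fix a multiple $x\ge x_0$ of $h_k$, and put $t_p:=z_p^{k+1}(x)$. By Lemma 2, the interpolated input has accuracy $C_0C_1^2s_{k+1}$ at level $k+1$. Hence, it has accuracy $\epsilon:=B^2C_0C_1^2s_k$ at level $k$. By (a) and (b), it is known by time
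$$t_p+2h_{k+1}-7h_{k+1}\le t_p-2A^2h_k.$$
Lemma 3 therefore applies. It provides $z^k(x)$ and property (a). By (4) and linear interpolation, the correction $g_p^k:=z_p^k-z_p^{k+1}$ satisfies
$$g_p^k=O(R_ks_k),\qquad\frac{dg_p^k}{dx}=O(s_k/T),\qquad g_p^k-g_q^k=O(s_k)\ \text{ on edges.}\tag{15}$$
The constants do not depend on $k$. Summing (15) over the levels treated so far and adding (14) proves (b), since $S/T$ is small.

*The software clock.* Abbreviate $z_p=z_p^{k_0}$ and $h=h_{k_0}$, and let $X_p:=\theta_p^{-1}\circ c_p$. Lemma 2 gives
$$X_p(x)=z_p(x)+O(R_{k_0}s_{k_0}).\tag{16}$$
By (a), the slope of $c_p$ on each grid interval is $f_p(z_p(x))\,z_p'(x)+O(s_{k_0}/T)$, which is positive. Thus, $\vartheta_p=X_p^{-1}$ from time $X_p(x_0)=O(DT)$ onward. For a grid point $x$, the entry at $x+h$ is known by time
$$z_p(x+h)-7h\le z_p(x)-5h\le X_p(x).$$
The software clock is therefore computable from the view.

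By (15) and (16), $X_p-z_p^{K+1}=O(h_K)$. Hence, (14) and (15) give $X_p'(x)=1/\bar f(X_p(x))+O(S/T)$ almost everywhere, which proves (11).

Let $\operatorname{dist}(p,q)\le d$. The first and third bounds in (15) give $g_p^k-g_q^k=O(\min\{d,R_k\}s_k)$. Using (14), (16), $R_{k_0}\le Bd$, $d\le R_K$, and Lemma 1,
$$X_p(x)-X_q(x)=O\Big(d\Delta+\sum_{k=k_0}^K\min\{d,R_k\}s_k\Big)=O(\Lambda(d)).$$
The software rates are at most $2\rho$, so taking $x=\vartheta_p(t)$ proves (10).

Finally, a level-$k$ agreement occupies agent $p$ only within $[t_p-2A^2h_k,t_p]$. Successive values of $t_p$ in a level are at least $h_k/(2\rho)$ apart, and the same holds for the beats. Thus, $O(K+1)$ agreements are active at $p$ at any time. ∎

The guarantee adapts to the perturbations actually present and forgets earlier ones.

**Corollary 1.** Under the hypothesis of Theorem 1, suppose the execution obeys smaller bounds $\sigma'\le\sigma$, $\zeta'\le\zeta$, and $\Delta'\le\Delta$ on $[t_*,\infty)$. Then (10) and (11) hold with the smaller bounds from time $t_*+O(DT)$ onward. In particular, if the frequencies become constant and the delays vanish, all software clocks coincide after a further time $O(DT)$. △

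*Proof.* Let $m$ be the least index with $\tau_{m-1}\ge t_*+h_K$. The application of Lemma 3 to beat $m$ uses only the bound $h_K$ in (12) for beat $m-1$. Repeat the proof for beats $m,m+1,\dots$ and for the entries at $x\ge(m+1+A)H$. All instants in these estimates are at least $t_*$, so the smaller bounds apply. ∎

## VI. Optimality Analysis

We now show that no protocol does better in order, even with full knowledge of the graph and the modulus.

**Theorem 2.** Let $\Delta=0$. There are an absolute constant $c>0$ and a constant $C$, depending only on $\rho$, such that
$$c\,T\min\{d,\Phi_\sigma(d)\}\ \le\ \nu^\star(d)\ \le\ C\,T\min\{d,\Phi_\sigma(d)\}$$
for every connected undirected graph of diameter $D\ge7$, every modulus $\sigma$, and every $d\in[D]$. If $\Phi_\sigma(1)\le\kappa$, with $\kappa$ from Theorem 1, then the protocol of Section IV with $d_0=1$ attains the upper bound for all $d$ simultaneously. △

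*Proof. Upper bound.* Take $\zeta=0$. If $\Phi_\sigma(d)\le\kappa d$, apply Theorem 1 with $d_0=d$.

Otherwise, use a synchronizer [6]. Each agent broadcasts a counter $n_p$, initially $0$. Once it has heard from all neighbors, it keeps $n_p$ equal to one plus the least of their latest values. Neighboring counters differ by at most one, and the least counter increases at least once per time $T$. Thus, $\vartheta_p:=Tn_p$ achieves tolerance $dT$.

The last claim follows from Theorem 1 and $\Phi_\sigma(d)\le d\,\Phi_\sigma(1)\le d$.

*Lower bound.* We may assume $\sigma\not\equiv0$, so that $\sigma$ is positive everywhere. First let $d\le D/7$. Suppose a protocol achieves $(\nu,d)$-approximate synchronization. It suffices to consider $0<\nu<dT/96$.

*Step 1: a family of executions.* Fix a shortest path of length $D$ starting at an agent $p_0$. *Layer $i$* consists of the agents at distance $i$ from $p_0$. Edges join only equal or consecutive layers. Let $n\ge3$ be the largest integer with $(2^n-1)d\le D$. For $0\le j<2^n$, let $p_j$ be the agent of the path in layer $jd$.

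Set $\theta_p(0)=0$. Even layers broadcast at the hardware readings $T,2T,\dots$, and odd layers at $T/2,3T/2,\dots$.

Let $\tilde\sigma:=\min\{\sigma,1\}$. A *tent* is a function $t\mapsto\eta\max\{0,1-|t-t'|/w\}$ with $0\le\eta\le\tilde\sigma(w)$. Its increments over time $h$ are at most $\sigma(w)\min\{1,h/w\}\le\sigma(h)$.

Each $f_p$ will equal $1$ plus a sum of tents with nonoverlapping supports. Such a sum is also their pointwise maximum, so it has modulus $\sigma$. Since $f_p\in[1,2]$, the broadcast gaps lie in $[T/2,T]$. These executions are therefore admissible.

Call such an execution *calm* if it has finitely many tents and all hardware clocks eventually coincide. An execution with finitely many tents can be made calm by giving the lagging agents further tents, as late as we wish.

There are a calm execution $E$ and a time $t_*$, later than all its tents, with the following property:

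(∗) Every execution obtained from $E$ by adding finitely many tents in $[t_*,\infty)$ obeys the tolerance $\nu$ at distance $d$ for all $t\ge t_*$.

Indeed, suppose not. Starting from any calm execution, we could force a violation after any prescribed time, make the execution calm after that violation, and repeat. Later tents do not affect earlier software times. The limit would be an admissible execution with arbitrarily late violations, contrary to Definition 1.

*Step 2: ordered crossing times.* For a threshold $x$, define
$$F_j:=\inf\{t\ge t_*:\vartheta_{p_j}(t)\ge x+j\nu\}.$$
In every execution covered by (∗),
$$F_0\le F_1\le\dots\le F_{2^n-1}.\tag{17}$$

In $E$, let $g(x)$ denote $F_0$ as a function of $x$, and put $y:=2^{n+1}\nu$. Property (∗) gives $F_{2^n-1}\le g(x+y)$. Local boundedness gives $g(x)\to\infty$, and Definition 1 gives $\limsup_{x\to\infty} g(x)/x\le2$. Hence, $g(x+y)-g(x)\le3y$ for arbitrarily large $x$. With $w_k:=2^kdT/64$, fix $x$ such that, in $E$,
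$$F_{2^n-1}-F_0\le6\cdot2^n\nu,\qquad F_0-4w_n\ge t_*.$$

*Step 3: bisection.* For $k=n,\dots,2$, we construct an execution $E_k$ covered by (∗) and a block $\{a,\dots,b\}$ of $2^k$ consecutive indices such that:

1. $W_k:=F_b-F_a\le6\cdot2^k\nu$;
2. the time $\tau:=F_a-4w_k$ is at least $t_*$, and all tents end by $\tau$;
3. after $\tau$, the hardware clocks in layers $ad,\dots,bd$ coincide.

Start with $E_n:=E$ and the full block. Given $E_k$ with $k\ge3$, let $m:=a+2^{k-1}$. To obtain $E_{k-1}$, give every agent in layers $md$ and above the tent with support $[\tau,\tau+2w_k]$ and height $\tilde\sigma(w_k)$. Its area is $\gamma_k:=w_k\tilde\sigma(w_k)\le w_k$.

We claim that neither $p_a$ nor $p_b$ notices the change before its crossing time. In $E_{k-1}$, define the *local time* of an agent as the time at which it has the same hardware reading in $E_k$. Below layer $md$, local time equals true time. From layer $md$ upward, it equals true time plus the integral of the new tent, because all frequencies in $E_k$ equal $1$ after $\tau$.

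Every broadcast occurs at the same local time in both executions. A message that does not cross between layers $md-1$ and $md$ also arrives at the same local time. A difference between views can therefore originate only in these two layers, at local time $\tau$ or later. From there, it spreads only through broadcasts. By Item 3, the broadcasts of consecutive layers within the block are at least $T/2$ apart in local time. Hence, an agent of the block that is $i\ge1$ layers from the nearer of these two layers has the same view at all local times before $\tau+(i-1)T/2$.

For both $p_a$ and $p_b$, we have $i\ge(2^{k-1}-1)d$, and so $i-1\ge2^{k-2}d$. Their views thus agree at all local times before
$$\tau+2^{k-3}dT=F_a+4w_k.$$
This exceeds $F_b$, by Item 1 and $\nu<dT/96$, which proves the claim.

It follows that $F_a$ is unchanged in $E_{k-1}$. The crossing time of $p_b$ becomes $F_b-\gamma_k$, since $F_b-\gamma_k\ge F_a-w_k$ is later than the end of the new tent. The spread of the crossing times in the block is now $W_k-\gamma_k$. By (17), the spreads of its two halves sum to at most this amount. Choosing the half with the smaller spread gives
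$$W_{k-1}\le(W_k-\gamma_k)/2,\tag{18}$$
which preserves Item 1. The first crossing time of the new block is at least $F_a$, and all tents end by $F_a-2w_k=F_a-4w_{k-1}$. This gives Item 2. Item 3 holds because either all layers of the new block received the tent or none did.

*Step 4: summation.* Divide (18) by $2^{k-1}$, sum over $k$, and use $W_2\ge0$. This gives
$$6\nu\ge\sum_{k=3}^n\frac{\gamma_k}{2^k}\ge\frac{dT}{64}\min\Big\{1,\sum_{k=3}^n\sigma(w_k)\Big\}.$$

The terms $i\le8d$ of $\Phi_\sigma(d)$ total at most $8d\,\sigma(8dT)$. The terms $2^kd<i\le2^{k+1}d$ total at most $d\,\sigma(2^{k+1}dT)$. Since $D<2^{n+1}d$ and $2^{k+1}dT=128w_k$,
$$\Phi_\sigma(d)\le9\cdot128\,d\sum_{k=3}^n\sigma(w_k).$$
This proves the lower bound for $d\le D/7$.

For larger $d$, let $d':=\lfloor D/7\rfloor\ge d/14$. Then $\nu^\star(d)\ge\nu^\star(d')$ and $\Phi_\sigma(d)\le14\,\Phi_\sigma(d')$, which completes the proof. ∎

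## VII. Examples

In this section, $\Delta=0$ and $D\ge7$.

*Bounded perturbations.* For the clock model of [1], $\sigma\equiv2\delta$, and Theorem 2 gives
$$\nu^\star(d)\asymp dT\min\{1,\ \delta\ln(2D/d)\}.$$
When $\delta\ln D\le1$, the optimal tolerance has order $\delta T\ln D$ between neighbors and $\delta TD$ across the network. The graph matters only through its diameter. The lower bound uses equal nominal drifts and timers that are periodic in hardware time, so neither feature improves the order.

*Smoothly varying frequencies.* If $\sigma(h)=\lambda h^\gamma$ with $0<\gamma\le1$, then $\nu^\star(1)$ has order $T\min\{1,\lambda(DT)^\gamma\}$, with constants that also depend on $\gamma$. The single-window estimate $T\sigma(DT)\log D$ is then too large by a logarithmic factor. For small perturbations, the same protocol is order-optimal in this example and the preceding one.

*A prescribed drift.* One objective of [1] is a common drift $a^\star$ with respect to true time. Without a reference, this is impossible. Take an execution with all frequencies equal to $1$ and all gaps equal to $T$, and run it twice as fast. It remains admissible and produces the same views, so all software rates double.

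One calibrated agent removes this obstruction. It rescales its hardware clock to have frequency $\rho$, so that $\bar f\equiv\rho$. If $\Phi_\sigma(1)\le\kappa$, then (11) shows that every clock $(a^\star/\rho)\vartheta_p$ eventually has rate $a^\star(1+O(\Phi_\sigma(1)))$.

## VIII. Conclusion

For instantaneous, timer-driven broadcasts on connected undirected graphs of diameter at least seven, we determined the order of the optimal deterministic synchronization tolerance at every distance and for every frequency modulus. When the perturbations are small enough, one protocol attains this order without knowing them, and its error vanishes in finite time once they cease.

The constants are large and have not been optimized, so the protocol would need tuning before deployment. The delay terms in Theorem 1 are upper bounds only. Matching lower bounds under delays remain to be found, as do extensions to packet loss, one-way links, and recovery from corrupted memory.

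## References

[1] F. M. Zegers and S. Phillips, "ChronoSync: A decentralized chronometer synchronization protocol for multi-agent systems," arXiv:2504.04347, 2025.

[2] M. Guarro and R. G. Sanfelice, "HyNTP: A distributed hybrid algorithm for time synchronization," arXiv:2105.00165, 2021.

[3] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control*, vol. 57, no. 9, 2012.

[4] R. Fan and N. Lynch, "Gradient clock synchronization," *Distrib. Comput.*, vol. 18, no. 4, 2006.

[5] C. Lenzen, T. Locher, and R. Wattenhofer, "Tight bounds for clock synchronization," *J. ACM*, vol. 57, no. 2, 2010.

[6] B. Awerbuch, "Complexity of network synchronization," *J. ACM*, vol. 32, no. 4, 1985.

[7] L. Meier and L. Thiele, "Gradient clock synchronization in sensor networks," Report 219, Computer Engineering and Networks Laboratory, ETH Zurich, 2005.

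[8] F. Kuhn and R. Oshman, "Gradient clock synchronization using reference broadcasts," arXiv:0905.3454, 2009.

[9] C. Lenzen, "Gradient clock synchronization with practically constant local skew," arXiv:2511.01420, 2025.

[10] L. Lamport, "Time, clocks, and the ordering of events in a distributed system," *Commun. ACM*, vol. 21, no. 7, 1978.

[11] J. Elson, L. Girod, and D. Estrin, "Fine-grained network time synchronization using reference broadcasts," in *Proc. OSDI*, 2002.

[12] N. Linial and M. Saks, "Low diameter graph decompositions," *Combinatorica*, vol. 13, no. 4, 1993.
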